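# Limits of bound tightening beyond ASTS orientations in gas networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ASTS orientations yield flow bounds for potential-driven networks without using the pipe resistances. One may try to improve these bounds by adding piecewise linear relaxations of the potential loss and repeating optimality-based bound tightening. We study how far this can go for passive gas networks with fixed supplies, where the flow is unique.

Suppose each round cuts the flow interval of every arc at zero, splits both sides into $P$ equal pieces, and takes the convex hull of the loss curve on each piece. For every $P$ and $\varepsilon>0$, the pipes of any network can be replaced by equivalent planar subnetworks so that no number of rounds improves their orientation bounds by more than $\varepsilon$. For every $P\ge2$ there is also a network with only $P^{O(1)}$ arcs in which some flow direction is never determined. Conversely, the bounds converge to the flow if $P\ge3m^{1/3}$, where $m$ is the number of arcs, or if the network has no $K_4$ minor. In the worst case, convergence therefore requires $m^{\Theta(1)}$ equal pieces per arc.

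## 1 Introduction

Global optimization methods for gas networks rely on good bounds for the arc flows. Tighter bounds give tighter relaxations, which in turn give tighter bounds. The basic test case for this feedback is a passive network with fixed supplies. It consists of a digraph $D=(V,A)$, coefficients $\beta_a>0$, supplies $q^{\rm nom}$, and the equations

$$\sum_{a=vw\in A}q_a-\sum_{a=wv\in A}q_a=q_v^{\rm nom}\qquad\text{for all }v\in V,\tag{1a}$$

$$\pi_v-\pi_w=\beta_a\phi(q_a)\qquad\text{for all }a=vw\in A,\tag{1b}$$

where $\phi(q)=q|q|$. The flow solving (1) is unique, so an ideal procedure would shrink every flow interval to a point.

Becker and Hiller [BH20] express the acyclicity of this flow through ASTS (acyclic source-transshipment-sink) orientations, using one binary variable per arc. Optimality-based bound tightening (OBBT) over their model substantially improves the bounds on real networks. In their Section 7.3 they suggest alternating it with tightening based on the network elements until neither makes progress. We ask what such an iteration can guarantee, even with the whole network as one region and several binary variables per arc.

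**Our contribution** We relax each equation (1b) separately, using $P$ pieces per flow direction, and rebuild the relaxation after every round.

- The orientation bounds are the exact worst-case limit for every fixed $P$. Every network has a physically equivalent version on which the iteration stays arbitrarily close to them (Theorem 1). A flow interval can remain almost trivial in a planar network of treewidth three with one source and one sink (Corollary 1).
- The iteration converges with $P\ge3|A|^{1/3}$ equal pieces (Theorem 2). On networks of treewidth at most two it converges for every $P$ (Theorem 3).
- Polynomially many pieces are necessary. For $P\ge2$ the iteration fails on a network with $P^{O(1)}$ arcs and many sources and sinks (Theorem 4).

With a logarithmic encoding of the pieces [VN11], the worst-case requirement for equal pieces is thus $\Theta(\log|A|)$ binary variables per arc. The lower bounds also allow adaptive breakpoints, provided the piece nearest to zero is not too short.

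These results concern arc-wise relaxations. System (1) itself can be solved by convex optimization [Mau77, CCH+78].

**Related work** Acyclicity models are also studied in [HP20], and piecewise linear relaxations in [GMMS12]. OBBT is applied to power networks in [CHV15] and, with piecewise relaxations, to water networks in [TBC+22].

Limits of iterated domain reduction are analyzed in [CL10, CLM16, BCLL10], and it is known that the iteration need not reach the best possible box. For groundwater models, [RB26] observes that OBBT can fail because McCormick relaxations admit cyclic flows. Our relaxations already exclude such flows.

For linear laws, the transfer of errors between arcs is described by the transfer impedance matrix. Its entrywise absolute value has norm $O(\log^2|V|)$ [SRS18], and even $O(\log|V|)$ [GNS26]. This suggests that polylogarithmically many pieces might suffice. Theorem 4 shows that they do not, and its proof uses the nonlinearity to steer flow.

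We borrow diamond graphs [IW91], the sign property of series-parallel networks [Duf65], and the linear regression condition from Stein's method [RR09]. The recursion in Section 5 is in the spirit of hierarchical composites [Mil02].

## 2 General model for iterated bound tightening

Parallel arcs are allowed, and supplies sum to zero on each component. A *flow* is a solution of (1a). For $a=vw$ we write $\Delta_a\pi=\pi_v-\pi_w$. Since $\phi$ is odd, arcs may be reversed freely.

The *true flow* $q^*=q(\beta)$ solving (1) is the unique flow minimizing $\sum_a\beta_a|q_a|^3$, since (1b) is the optimality condition. It depends continuously on the coefficients and the supplies.

A flow is *acyclic* if its support, oriented along the flow, has no directed cycle. These are the flows compatible with an ASTS orientation once the arcs with forced zero flow are removed; see the proof of Theorem 2 in [BH20]. The *orientation bounds* of an arc $a$ are the minimum and maximum of $q_a$ over all acyclic flows. They lie in $[-S,S]$, where $S$ is the total inflow.

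**Definition 1** A *subdivision* cuts an interval $[l,u]$ into finitely many closed pieces, none with zero in its interior.

It is *$P$-uniform* if the nonnegative and the nonpositive part are each cut into $P$ equal pieces.

It is *$P$-coarse* if, whenever $u>0$, the piece starting at $\max(l,0)$ reaches at least $u/P$, and the symmetric condition holds whenever $l<0$. □

Every $P$-uniform subdivision is $P$-coarse.

**Definition 2** Suppose every arc has a subdivided interval. A *relaxed solution* is a flow $q$ with potentials $\pi$ such that each arc $a$ has a piece $J$ with

$$(q_a,\Delta_a\pi/\beta_a)\in\operatorname{conv}\{(t,\phi(t)):t\in J\}.$$

It is *exact on $a$* if (1b) holds for $a$.

A *round* gives each arc $a$ a new closed interval. This interval contains $q_a$ for all relaxed solutions exact on $a$, and it lies between the minimum and maximum of $q_a$ over all relaxed solutions.

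A *run* is an infinite sequence of rounds starting from $[-S,S]^A$. It is $P$-uniform or $P$-coarse if all its subdivisions are. It *converges* if all intervals shrink to points. □

Ordinary OBBT takes the largest permitted interval. The smallest one results from also imposing the exact law on the arc being bounded. The true flow is never cut off.

In a relaxed solution, $q_a$ and $\Delta_a\pi$ have the same sign, so $q$ is acyclic. Hence the first round already achieves the orientation bounds.

**Remark 1** A lower bound needs some restriction on the breakpoints. Every relaxed solution satisfies

$$\sum_a(q_a-q_a^*)\bigl(\Delta_a\pi-\beta_a\phi(q_a^*)\bigr)=0,\tag{2}$$

since circulations are orthogonal to potential differences. If every $q_a^*$ is a breakpoint, each term with $q_a\ne q^*_a$ is positive, and one round finds $q^*$. □

Both lower bounds use a family of solutions that keep each other feasible.

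**Lemma 1** *Let $\mathcal W$ be a set of pairs $(q,\pi)$, called witnesses, in which $q$ is a flow. Suppose that whenever a witness is not exact on an arc $a$, we have $q_a>0$ after possibly reversing $a$, and there are two witnesses exact on $a$ whose flows $q_a^-,q_a^+$ satisfy*

$$q_a^-\le\frac{q_a}{2},\qquad q_a^2\le\frac{\Delta_a\pi}{\beta_a}\le\frac{q_aq_a^+}{2P}.\tag{3}$$

*Then no $P$-coarse run cuts off the flow of any witness.*

**Proof** Witness flows are acyclic, so they lie in the initial box. Suppose they all lie in the current box, and consider a witness that is not exact on $a$.

The first nonnegative piece $[s,t]$ of $a$ has $s\le q_a/2$ and $t\ge q_a^+/P\ge2q_a$. At $q_a$, its chord has height

$$(s+t)q_a-st\ge t(q_a-s)\ge q_aq_a^+/(2P).$$

Thus every witness is a relaxed solution. The new interval of $a$ contains the flows of all witnesses exact on $a$. The flow of every other witness on $a$ lies between two of these. ■

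## 3 ASTS orientations as the limit of bound tightening

A connected network with two terminals and no other supplies acts like a single arc. Its *effective coefficient* is the minimum of $\sum\beta_a|q_a|^3$ over unit flows between the terminals. This is continuous, homogeneous and nondecreasing in $\beta$. Effective coefficients add in series. Parallel branches share the flow in proportion to the inverse square roots of their coefficients.

**Theorem 1** *Let a network, an integer $P\ge1$ and $\varepsilon>0$ be given. Each arc $a$ can be replaced by a two-terminal network with effective coefficient $\beta_a$, whose entire flow passes through one arc $a'$, such that:*

*(i) Planarity is preserved, and the treewidth is at most the larger of three and the original treewidth.*

*(ii) After every round of every $P$-coarse run, both bounds of $a'$ are within $\varepsilon$ of the orientation bounds of $a$ in the original network.*

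We start with a standard observation.

**Lemma 2** *Every acyclic flow $q$ is a limit of flows $q(\beta')$ with $\beta'>0$.*

**Proof** Choose potentials that strictly decrease along the support of $q$. Put $\beta'_a=\Delta_a\pi/\phi(q_a)$ on the support, and let all other coefficients tend to infinity. The objective value of $q(\beta')$ is at most that of $q$. Hence these flows are bounded, and each limit point vanishes outside the support and is at least as good as $q$ on it. By (1b), $q$ is the unique minimizer on the support. ■

Let $0<\eta\le1/10$. A *cell* has terminals $s,t$ and inner nodes $v,w$. Its *fast arms* $sv,wt$ and its *cross arc* $vw$ have coefficient $1$. Its *slow arms* $sw,vt$ have coefficient $(1+\eta)^2$.

Multiply the fast, slow and cross coefficients by factors $f_1,f_2,f_3$. Under unit throughput the corresponding flows are $(1+z)/2$, $(1-z)/2$ and $z$, where $z\in(-1,1)$ solves

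$$f_1(1+z)^2+4f_3\phi(z)=f_2(1+\eta)^2(1-z)^2.$$

The left side increases in $z$ and the right side decreases. Substituting the interval endpoints gives

$$\begin{aligned}
0<z<\eta&\quad\text{if }f_1=f_2=1,\ f_3\in[1,2],\\
1/10<z<1/2&\quad\text{if }(f_1,f_2,f_3)=(1,2,1),\\
-1/2<z<0&\quad\text{if }(f_1,f_2,f_3)=(2,1,1).
\end{aligned}\tag{4}$$

In all three cases each arm carries between $1/4$ and $3/4$. In the first case $z\neq0$, so the effective coefficient strictly increases with $f_3$. The cross arc alone can therefore multiply it by any factor in $[1,1+t_0]$, for some $t_0>0$.

Let $H_0$ be a cell. The *diamond* $H_j$ consists of two parallel branches, each made of two copies of $H_{j-1}$ in series. The *load* of a cell in $H_L$ is $2^L$ times its flow under unit throughput. If all cells are alike, all loads are $1$.

**Lemma 3** *For every $\eta$ and $\Gamma\ge2$ there is an $L$ with the following property. For each cell $C$ of $H_L$ and each of the values $\Gamma$ and $1/\Gamma$, some factors in $[1,2]$ on the cross arcs give $C$ that load and give all cells loads in $(0,\Gamma]$.*

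**Proof** Consider the nested diamonds $C=C_0\subset\dots\subset C_L=H_L$. In $C_j$, the diamond $C_{j-1}$ has a series partner and an opposite branch. Let $t\in[0,t_0]$.

For every $j$, give the cells of the opposite branch the factor $1+t$, and leave all other cells unchanged. The coefficient of $C_{j-1}$ grows by at most $1+t$. So the branch containing $C$ has at most $(2+t)/(2+2t)$ times the coefficient of the opposite branch.

It therefore receives at least half of the flow at every level, and $C$ has the largest load. For $t=t_0$ its share exceeds $1/2$ by an amount independent of $j$ and $L$. For large $L$, the load of $C$ thus moves continuously from $1$ to more than $\Gamma$ as $t$ grows.

For the value $1/\Gamma$, give the factor $1+t$ to the series partners instead. The ratio is now at least $(2+t)/2$, and the same argument applies. No load exceeds $2$. ■

**Proof of Theorem 1** By Lemma 2 there is a finite set of factor vectors $\mu$ such that the flows $q\bigl((\mu_a\beta_a)_a\bigr)$ come within $\varepsilon$ of every orientation bound. Scaling a vector does not change its flow, so we may assume that all entries lie in some interval $[2,K]$. Put

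$$\Gamma=24KP,\qquad\eta=1/(60KP\Gamma),$$

and take $L$ from Lemma 3.

Replace $a$ by an arc $a'$ and two copies of $H_L$ in series, each of the three scaled to coefficient $\beta_a/3$. A cell with an edge added between its terminals is $K_4$. The replacement therefore amounts to gluing cycles and copies of $K_4$ along edges and deleting edges, which proves (i).

A *probe* of a diamond is either a setting from Lemma 3, or the setting $(1,2,1)$ in all cells, or the setting $(2,1,1)$ in all cells. It multiplies the effective coefficient by some $\nu\in[1,2]$.

To form a witness, choose one of the vectors $\mu$. For every $a$, apply any probe to either of its two diamonds, and multiply all coefficients of the other by $3\mu_a-1-\nu\in[3,3K]$. Then solve (1) with the modified coefficients. The replacement of $a$ has effective coefficient $\mu_a\beta_a$, so its throughput $Q$ depends only on $\mu$.

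We verify (3) using witnesses with the same $\mu$. If $Q=0$, all arcs of the replacement are exact. Otherwise assume $Q>0$ and put $x=2^{-L}Q$. All factors lie in $[1,3K]$. For an inexact arc with flow $q$, it thus suffices to find exact flows $q^-\le q/2$ and $q^+\ge6KPq$.

- An inexact arm has $q\in[x/4,3x/4]$. The probes of Lemma 3 for its cell are exact on it. They give $q^-\le x/\Gamma\le x/8$ and $q^+\ge\Gamma x/4=6KPx$.
- An inexact cross arc has $0<q\le\eta\Gamma x$. The other two probes are exact on it. By (4) they give $q^-<0$ and $q^+\ge x/10=6KP\eta\Gamma x$.

By Lemma 1, all witness flows survive every round. Conversely, an acyclic flow in the new network induces an acyclic flow in the original one. So from the first round on, the interval of $a'$ lies within the orientation bounds of $a$. This proves (ii). ■

As in [BH20], the *relative flow range* of an arc is the length of its interval divided by $2S$.

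**Corollary 1** *For all $P$ and $\varepsilon>0$ there is a planar network of treewidth at most three, with one source and one sink, in which an arc with true flow zero keeps relative flow range at least $1-\varepsilon$ in every $P$-coarse run.*

**Proof** Apply Theorem 1 to the graph of a cell, with equal coefficients and one unit sent from $s$ to $t$. The cross arc has true flow zero. The paths $svwt$ and $swvt$ show that its orientation bounds are $\pm1$. ■

## 4 Convergence results

The networks of Theorem 1 have to grow with $P$.

**Theorem 2** *On a network with $m$ arcs, every $P$-uniform run with $P\ge3m^{1/3}$ converges.*

**Proof** Put $\|x\|=(\sum_a\beta_a|x_a|^3)^{1/3}$, and let $w$ be the vector of interval lengths. A relaxed solution satisfies

$$|\Delta_a\pi/\beta_a-\phi(q_a)|\le w_a^2/(4P^2).$$

Moreover, $(s-t)(\phi(s)-\phi(t))\ge|s-t|^3/2$ for all $s,t$. Equation (2) and Hölder's inequality give

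$$\tfrac12\|q-q^*\|^3\le\|q-q^*\|\,\|w\|^2/(4P^2).$$

Each new length therefore satisfies $\beta_a^{1/3}w'_a\le\sqrt2\,\|w\|/P$. Hence $\|w'\|\le\|w\|/2$. ■

Treewidth three in Corollary 1 is also best possible.

**Theorem 3** *On a network without a $K_4$ minor, every run converges.*

**Proof** Let $[l_a,u_a]$ be the limit intervals. Fix an arc $a$, take in each round a relaxed solution maximizing $q_a$, and pass to a convergent subsequence. This gives a flow $q$ and potentials $\pi$ with

$$q_a=u_a,\qquad(q_e,\Delta_e\pi/\beta_e)\in\operatorname{conv}\{(x,\phi(x)):l_e\le x\le u_e\}\quad\text{for all }e\in A.\tag{5}$$

The net supplies of each block are fixed by (1a), so we may consider one block. It is two-terminal series-parallel between the ends $s,t$ of any of its edges [Duf65]. Orient it from $s$ to $t$.

We use the following sign property. If $f$ is an $s$–$t$ flow of value $\lambda>0$, and potentials $p$ satisfy $\operatorname{sign}\Delta_ep=\operatorname{sign}f_e$ on all arcs, then $f>0$. Indeed, the identity $\lambda(p_s-p_t)=\sum f_e\Delta_ep$ shows that flow value and terminal potential difference have the same sign. Series parts inherit the former and parallel parts the latter, so induction applies.

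Let $(q^\lambda,\pi^\lambda)$ solve (1) on the block with $\lambda$ additional units sent from $s$ to $t$. As $\lambda\to\infty$, the vector $q^\lambda/\lambda$ tends to the true unit $s$–$t$ flow, which is positive on all arcs. So there is a least $\lambda\ge0$ with $q^\lambda\ge u$.

Suppose $\lambda>0$. Then $q_a^\lambda=u_a$ for some $a$. Take $(q,\pi)$ from (5) for this arc. Since $\phi$ is strictly increasing, each point $(q_e,\Delta_e\pi/\beta_e)$ either equals $(q_e^\lambda,\phi(q_e^\lambda))$ or is smaller in both coordinates. The sign property applies to $q^\lambda-q$ and $\pi^\lambda-\pi$ and gives $q_a^\lambda>q_a$, a contradiction.

Thus $\lambda=0$ and $u=q^*$. Exchanging $s$ and $t$ gives $l=q^*$. ■

## 5 A polynomial lower bound on the number of pieces

The diamonds of Section 3 are exponentially large in $P$. We now show that the polynomial growth in Theorem 2 cannot be avoided.

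**Theorem 4** *There is an absolute constant $C$ such that for every $P\ge2$ some network with at most $P^C$ arcs has the following property. There are an arc and a neighborhood of zero that is contained in the interval of this arc throughout every $P$-coarse run.*

We build a module with a constant number of terminals and a tree-like structure of depth $k\approx\log_2P$. Suitable terminal potentials steer a large flow to a chosen leaf. In the other direction, tiny violations of (1b) at many leaves together produce large terminal flows. When several modules are joined, each can therefore drive the leaves of another, as Lemma 1 requires.

### 5.1 Elements and ports

For $\xi>0$ let $\iota_\xi$ be the inverse of

$$f_\xi(I)=I+\phi(\xi+I)-\phi(\xi).$$

It is strictly increasing and 1-Lipschitz, and it vanishes at zero.

An *element* $e$ is an arc carrying the *current* $j_e=\alpha_e\,\iota(\Delta_e\pi/b_e)$, where $\alpha_e,b_e>0$ and $\iota$ is either the identity or some $\iota_\xi$. In the first case the element is *linear*. Its *conductance* is $c_e=\alpha_e/b_e$. Its normalized current and drop are $I_e=j_e/\alpha_e$ and $U_e=\Delta_e\pi/b_e$. Section 5.4 realizes each element by at most three pipes.

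We first work with countable networks. Let $\Lambda=\kappa\mathbb Z$ with $0<\kappa\le1$. For $x\in\Lambda^n$, let $p(x)$ be the probability that a standard Gaussian vector rounds to $x$. This is a product distribution. Norms are Euclidean unless indicated otherwise.

**Lemma 4** *Let $M$ be an $n'\times n$ matrix with $\|M\|\le1/4$. For all small $\kappa$ there is a positive distribution $p(x,y)$ on $\Lambda^n\times\Lambda^{n'}$ with marginals $p(x)$ and $p(y)$ such that*

$$\sum_yp(x,y)\,y=p(x)Mx,\qquad\sum_xp(x,y)\,x=p(y)M^Ty.$$

**Proof** Let $(X,Y)$ be the rounding of two jointly Gaussian standard vectors with cross-covariance $2M$, and let $p_0$ be its distribution. Rounding changes each coordinate by at most $\kappa/2$. Hence

$$r(x)=\mathbb E[Y\mid X=x]-2Mx,\qquad s(y)=\mathbb E[X\mid Y=y]-2M^Ty$$

are uniformly $O(\kappa)$. Both have mean zero. All coordinates have the same variance, so

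$$B:=\mathbb E[r(X)X^T]=\mathbb E[Ys(Y)^T]=O(\kappa).$$

Define $\psi(x)=\operatorname{sign}(x)/\mathbb E|X_1|$ coordinatewise. This function is bounded, has mean zero, and satisfies $\mathbb E[\psi(X)X^T]=\mathrm{Id}$. Put

$$G(x,y)=\langle r(x),\psi(y)\rangle+\langle s(y),\psi(x)\rangle-\langle\psi(y),B\psi(x)\rangle.$$

Then $|G|<1$ for small $\kappa$, and $G$ has mean zero in each variable. Also,

$$\sum_yp(y)G(x,y)\,y=r(x),\qquad\sum_xp(x)G(x,y)\,x=s(y).$$

Thus $p(x,y)=\frac12p_0(x,y)+\frac12p(x)p(y)(1-G(x,y))$ has the required properties. ■

We call $F:\mathbb R^n\to\mathbb R^n$ a *response* if it is continuous, $F(0)=0$, and $\langle F(g)-F(g'),g-g'\rangle\ge0$ for all $g,g'$. Then $\mathrm{id}+F$ is a bijection with a 1-Lipschitz inverse [Min62].

**Definition 3** A *port* with response $F$ is a countable network of elements with boundary nodes $\Lambda^n$, together with potentials $\pi$ for each *state* $g\in\mathbb R^n$, such that:

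(i) Each boundary node $x$ has potential $\langle x,g\rangle$, and the current entering the network there is $p(x)\langle x,F(g)\rangle$.

(ii) Current is conserved at all other nodes.

(iii) For a constant $Z$, called the *size*, $\ \sum_{e=vw}\sqrt{c_e}\,(1+\pi_v^2+\pi_w^2)\le Z(1+|g|^2)$. □

Condition (iii) makes all sums below absolutely convergent.

**Lemma 5** *There are ports for the one-dimensional responses $\mathrm{id}$ and $\iota_\xi$, with size independent of $\xi$. From given ports one obtains ports for:*

*(i) sums of responses, and rescalings $g\mapsto\alpha F(g/b)$ with $\alpha,b>0$;*

*(ii) direct sums $(g_1,\dots,g_r)\mapsto(F_1(g_1),\dots,F_r(g_r))$;*

*(iii) the 2-Lipschitz response $F^M(g)=g-M^Th$, where $h+F(h)=Mg$ and $M,\kappa$ are as in Lemma 4. The given port is then in state $h$.*

*If the given sizes are at most $Z$, the new size is $O(Z+1)$. The constant depends only on $\kappa$, the dimensions and the parameters of the operation.*

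**Proof** For a one-dimensional port, join $x+\kappa$ to $x$ by an element with $b=\kappa$ and $\alpha(x)=\sum_{z>x}zp(z)>0$. The current entering at $x$ is

$$(\alpha(x-\kappa)-\alpha(x))\,\iota(g)=p(x)\,x\,\iota(g).$$

The size is finite because of the Gaussian tails. Summation by parts gives $\sum_x\alpha(x)\kappa=\sigma^2$, the variance of $p$.

For (i), identify the boundaries, or rescale all elements and potentials.

For (ii), fix a summand. For every value $x'$ of the coordinates belonging to the other summands, attach a separate copy of its port to the corresponding slice of the boundary. Multiply the currents of this copy by $p(x')$. Shift its potentials by $\langle x',g'\rangle$, where $g'$ is the rest of the state. The boundary currents add up correctly because $p$ is a product. The size bound follows from $\sum\sqrt{p(x')}(1+|x'|^2)<\infty$.

For (iii), join each node $x$ of a new boundary to each old boundary node $y$ by a linear element of conductance $p(x,y)$. By Lemma 4, the current entering at $x$ is $p(x)\langle x,g-M^Th\rangle$. The current arriving at $y$ is $p(y)\langle y,Mg-h\rangle$, which is what the old port draws. The size bound follows from $|h|\le|g|$ and $p(x,y)\le\sqrt{p(x)p(y)}$. Finally, $g\mapsto M^Th$ is $\frac1{16}$-Lipschitz, so $F^M$ is a 2-Lipschitz response. ■

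### 5.2 Steering the current to a chosen leaf

For a small $\rho>0$ put

$$\epsilon=\rho^2,\qquad\theta=\rho^4,\qquad\mu=\rho^3/4096.$$

We define ports $F_0,F_1,\dots$ with states $(g,r)\in\mathbb R^d\times\mathbb R^d$. We call $g$ the *address part* and $r$ the *return part*. The choice of $\rho$ will not depend on $d$.

Let $M_0(g,r)$ have the $4d$ coordinates $(sg_i+s'r_i)/8$, indexed by the *types* $(i,s,s')$ with $i\le d$ and $s,s'=\pm1$. Define

$$F_0=(\iota_\xi\oplus\dots\oplus\iota_\xi)^{M_0}.$$

The nonlinear elements of this port, and all their later copies, are the *leaves*.

For the recursion, let $\omega\in\mathbb R^d$ have independent coordinates that equal $\pm\sqrt3$ with probability $1/6$ each and $0$ otherwise. Thus $\mathbb E\omega_i^2=1$ and $\mathbb E\omega_i^4=3$. Let $H$ be the finite-dimensional space of functions of $\omega$, with the $L^2$ norm. The pointwise map

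$$N(h)=\iota_1(\epsilon h)/\epsilon$$

on $H$ is a direct sum of rescaled one-dimensional responses. Define $T:H\to(\mathbb R^d)^d$ by

$$(Th)_{\nu,i}=\tfrac18\,\mathbb E\Bigl[\bigl(\omega_\nu\omega_i-\delta_{\nu i}-\tfrac{\epsilon}{96}\delta_{\nu i}\omega_\nu\bigr)h\Bigr].$$

The functions $\omega_\nu\omega_i$ for $\nu<i$, $(\omega_i^2-1)/\sqrt2$ and $\omega_i$ are orthonormal. Hence $\|T\|\le1/4$. Put

$$M_1(g,r)=\tfrac14(\langle\omega,g\rangle,r),\qquad M_2(h,r)=\Bigl((Th)_\nu,\ \frac{r}{4\sqrt d}\Bigr)_{\nu=1}^d,$$

$$G_j=\Bigl(\bigoplus_{\nu=1}^d\theta\mu F_j(\cdot/\mu)\Bigr)^{M_2},\qquad F_{j+1}=\bigl((N\oplus0)+\theta G_j\bigr)^{M_1}.\tag{6}$$

The zero response is realized without elements, and all three matrices have norm at most $1/4$. The $d$ summands in $G_j$ are the *children*. By the state of a child we mean the argument of its $F_j$.

By symmetry in $s'$, the map $F_0$ preserves the subspace $r=0$. The same then holds for all responses in (6), because the equations in Lemma 5(iii) can be solved within that subspace.

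**Lemma 6** *There is an absolute constant $\rho$ with the following property. For all $d,j,\nu$ and all $z\in\mathbb R^d$ with $|z|\le2$, some state $(g,0)$ of $F_{j+1}$ with $|g|\le2$ puts child $\nu$ in state $(z,0)$.*

**Proof** All constants in this proof are absolute. Let $|g|\le2$. The inner states $h\in H$ and $y=(y_\nu)_\nu$ have norm at most $1/2$. Since $G_j$ and $F_j$ are 2-Lipschitz,

$$h+N(h)=\tfrac14\langle\omega,g\rangle+O(\theta),\qquad y=Th+O(\theta).$$

Near zero, $f_1(I)=3I+I^2$. Therefore

$$(\mathrm{id}+\iota_1)^{-1}(s)=\tfrac34s+\tfrac1{64}s^2+O(|s|^3).$$

This holds for all real $s$, since the left side is at most $|s|$ in absolute value. The coordinates of $\omega$ are independent, centered and bounded, so $\mathbb E\langle\omega,g\rangle^6=O(|g|^6)$. As $\theta=\epsilon^2$, we obtain in $H$

$$h=\tfrac3{16}\langle\omega,g\rangle+\tfrac{\epsilon}{1024}\langle\omega,g\rangle^2+O(\epsilon^2).$$

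Odd moments vanish, and $\mathbb E[(\omega_\nu\omega_i-\delta_{\nu i})\langle\omega,g\rangle^2]=2g_\nu g_i$. Writing $\mathbf e_\nu$ for the unit vector, we get

$$y_\nu=\tfrac{\epsilon}{4096}\,g_\nu\,(g-\mathbf e_\nu)+O(\epsilon^2).$$

Now take $g=\mathbf e_\nu+\rho z'$ with $|z'|\le3$ and $\rho\le1/3$. The child has address part $y_\nu/\mu=z'+E(z')$, where $E$ is continuous and $O(\rho)$. Choose $\rho$ so that $|E|\le1$. Brouwer's theorem then gives a solution of $z'=z-E(z')$. ■

Fix this $\rho$. Next fix $d$ with $\sqrt d\,\theta^2\mu\ge512$, and then fix $\kappa$ small enough for $M_0,M_1,M_2$. We use the port $F_k$ with $\xi=2^{-k}$. From now on, asymptotic notation refers to $k\to\infty$.

The size of $F_k$ is $2^{O(k)}$. All its leaves have $b_e=b:=\kappa\mu^k$. We call $\alpha_eb=c_eb^2$ the *weight* of a leaf. Direct sums preserve the total weight of each summand. So the leaves of each type have total weight

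$$W=\sigma^2(d\theta^2\mu^2)^k.$$

Add $4d$ *terminals*, indexed by the signed unit vectors $y\in\mathbb R^{2d}$. Join $y$ to each boundary node $x$ by a linear element of conductance

$$p(x)\bigl(1+\langle x,y\rangle/k\bigr)/(4d).\tag{7}$$

For $\|x\|_\infty\ge k$ this may be nonpositive. We allow it temporarily and delete these elements in Section 5.3.

The *input* $\gamma\in\mathbb R^{2d}$ assigns the potential $2dk\langle y,\gamma\rangle$ to terminal $y$. If the port is in state $h$, the current arriving at $x$ is $p(x)\langle x,\gamma-h\rangle$. So $h=(\mathrm{id}+F_k)^{-1}(\gamma)$ conserves current at all nonterminal nodes. We call the resulting potentials the *ideal solution* for $\gamma$.

The *linearized network* is obtained by replacing $\iota_\xi$ by the identity in the leaves only.

**Lemma 7** *Let $k$ be large.*

*(i) For each leaf $e$ and each sign, there is an input $(g,0)$ with $|g|\le6$ whose ideal solution has $\pm I_e\ge1/20$.*

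*(ii) In the linearized network with input $(0,\mathbf e_i)$, leaves of type $(i,s,s')$ have normalized drop $s'\tau$. All other leaves and all nonlinear elements have drop zero. Here $0<\tau\le\xi^3$ and $\tau W\xi^2=\Omega(2^k)$.*

**Proof** (i) Let $e$ have type $(i,s,s')$. Applying Lemma 6 $k$ times, we can put its port $F_0$ in either state $(\pm\mathbf e_i,0)$. The required state of $F_k$ has norm at most $2$, so the input has norm at most $6$. Then $I_e+f_\xi(I_e)=\pm1/8$, with the sign of our choice. Since

$$|I+f_\xi(I)|\le(2+2\xi)|I|+I^2,$$

we get $|I_e|\ge1/20$.

(ii) Inductively, $F_j(0,r)=(0,Y_jr)$ and $G_j(0,r)=(0,Y'_jr)$ with $Y_j,Y_j'\in[0,1]$, and all address parts vanish. Indeed, (6) gives

$$Y_0=\tfrac{31}{32},\qquad Y_j'=1-\frac1{16(1+\theta Y_j)},\qquad Y_{j+1}=1-\frac1{16(1+\theta Y'_j)}.$$

Passing from $F_{j+1}$ to a child multiplies the state by

$$\tau_j=\frac1{16\mu\sqrt d\,(1+\theta Y_j)(1+\theta Y_j')}\in\Bigl[\frac1{64\mu\sqrt d},\ \frac18\Bigr].$$

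Hence $\tau=\tau_0\cdots\tau_{k-1}/(16(1+Y_k))\le8^{-k}$. Moreover,

$$\tau W\ge\frac{\sigma^2}{32}\Bigl(\frac{\sqrt d\,\theta^2\mu}{64}\Bigr)^k\ge\frac{\sigma^2}{32}\,8^k.\qquad■$$

### 5.3 A finite module

Choose $K=2^{O(k)}$ with $K\ge\max(12dk,1/b)$ such that

$$\sum_{e=vw}\sqrt{|c_e|}\,(1+\chi_v^2+\chi_w^2)\le K\tag{8}$$

for all ideal solutions $\chi$ with $|\gamma|\le6$, including those of the linearized network.

The *module* arises by deleting the elements (7) with $\|x\|_\infty\ge k$, all elements of the port with $c_e<K^{-22}$, and all isolated nodes. For large $k$, every deleted element has $|c_e|<K^{-22}$, because of the Gaussian tails. All remaining conductances are positive. By (8), at most $K^{12}+O(k^{2d})$ elements remain.

A leaf is *heavy* if $c_e\ge K^{-4}$. By (8), there are at most $K^3$ heavy leaves, and the other leaves have total weight at most $1/K$. Since $W\to\infty$, heavy leaves exist.

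Only heavy leaves will violate their law. A *control* is a vector $z\in\mathbb R^d$ with $|z|\le1$. It changes the law of each heavy leaf of type $(i,s,s')$ to

$$U_e=f_\xi(I_e)+t_e\zeta(I_e),\qquad t_e=\xi^2\max(s'z_i,0),\tag{9}$$

where $\zeta(I)=\min\{1,\max\{0,2-2|I|/\xi\}\}$. For the other leaves put $t_e=0$.

For large $k$ these laws are still strictly increasing bijections. Fix one potential to zero in each component without terminals. By strict convexity, every input and control then determine unique potentials $\pi$ that conserve current at all nonterminal nodes. They depend continuously on the control. We extend $\pi$ by zero to the deleted nodes.

By (7), the current entering the module at terminal $y$ is an affine function of $y$. These currents sum to zero, so they equal $\langle y,J\rangle/(4dk)$ for some *output* $J=(J^{\rm ad},J^{\rm ret})\in\mathbb R^{2d}$. For any potentials $\chi$ whose terminal values come from an input $\gamma'$, summation by parts gives

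$$\sum_{e\text{ in the module}}j_e\,\Delta_e\chi=\langle J,\gamma'\rangle.\tag{10}$$

**Lemma 8** *The following hold uniformly for inputs of norm at most $6$.*

*(i) With zero control, $|J|=O(k^2)$, and the normalized current of every heavy leaf differs from its ideal value by $o(1)$.*

*(ii) With input $(0,r)$ and control $z$, we have $J^{\rm ret}=-2\tau W\xi^2\,(z+o(1))$.*

**Proof** We first bound the potentials. Consider a level between $K$ and $\max\pi$ that is not the potential of a node. The nodes above it include no terminal, so their net outflow is zero. Hence some element crossing the level carries no current toward its lower end. By (9), it must be a heavy leaf with $|\Delta_e\pi|\le b\xi^2\le1$.

The same argument applies below $-K$. Thus $|\pi|\le K+K^3$. For zero control no such element exists, so all potentials lie in the range of the terminal potentials. This gives $|J|=O(k^2)$ in (i).

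For an ideal solution $\chi$ as in (8), with currents $j^\chi$, it follows that

$$\sum_{e\text{ deleted}}|j_e^\chi|\,\bigl(|\Delta_e\pi|+|\Delta_e\chi|\bigr)=O(K^{-11}\cdot K\cdot K^3)=O(K^{-7}).\tag{11}$$

(i) Let $\chi$ be the ideal solution for the same input. The function $\pi-\chi$ vanishes at the terminals. Summation by parts in the module and in the infinite network, together with (11), gives

$$\sum_{e\text{ in the module}}(j_e-j_e^\chi)\,\Delta_e(\pi-\chi)=O(K^{-7}).$$

All terms are nonnegative. Since $\iota_\xi$ is 1-Lipschitz, a heavy leaf contributes at least

$$c_eb^2(I_e-I_e^\chi)^2\ge K^{-6}(I_e-I_e^\chi)^2.$$

This proves (i).

(ii) Let $\chi$ be the linearized ideal solution for $(0,\mathbf e_i)$. Its terminal currents are $O(k)$, so $\sum j_e^\chi\Delta_e\pi=O(k^2)$ over the infinite network. By (11), the same holds over the module.

Subtract this sum from (10). The linear elements cancel. The nonlinear elements other than leaves contribute nothing, by Lemma 7(ii). What remains is

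$$J_i^{\rm ret}=-\tau\sum_{s,s'}s'\sum_{e\text{ of type }(i,s,s')}\alpha_eb\,(U_e-I_e)+O(k^2),\tag{12}$$

where only leaves of the module are summed.

Since $t_e(1-\zeta(I))\le4I^2$, the law (9) implies

$$|U_e-I_e-t_e|\le2\xi|I_e|+5I_e^2\le\xi^3+6I_e^2/\xi.$$

Put $Q=\sum\alpha_ebI_e^2$, summed over the leaves of the module. The heavy leaves of each type have weight $W-O(1/K)$. So (12) becomes

$$J^{\rm ret}=-2\tau W\xi^2z+O\bigl(\tau W\xi^3+\tau Q/\xi+k^2\bigr).\tag{13}$$

To bound $Q$, apply (10) with $\chi=\pi$. Every element other than a leaf contributes a nonnegative term, and leaves satisfy $I_eU_e\ge(I_e^2-\xi^4)/2$. Hence

$$Q\le4dW\xi^4+12|J^{\rm ret}|.$$

Insert (13), and use $\tau\le\xi^3$ and $k^2=o(\tau W\xi^2)$ from Lemma 7. This gives $Q=O(W\xi^4)+O(\xi^2Q)$, so $Q=O(W\xi^4)$. The error in (13) is therefore $o(\tau W\xi^2)$. ■

### 5.4 Joining the modules

**Proof of Theorem 4** Let $k$ be the least integer that is large enough for the estimates of this section and satisfies $2^k\ge300P$.

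*Step 1: the network of elements.* The eight maps $(g,r)\mapsto(\pm g,\pm r)$ and $(g,r)\mapsto(\pm r,\pm g)$ form a group. For each such map $R$, take a copy of the module and identify its terminal $y$ with a common terminal $R^{-1}y$. Under a common input $\gamma$, copy $R$ receives the input $R\gamma$. Current is conserved at the common terminals exactly if the outputs satisfy

$$\sum_RR^TJ_R=0.\tag{14}$$

Fix a heavy leaf of the identity copy and a sign, and take $\gamma=(g,0)$ from Lemma 7(i).

The four copies with $R(g,r)=(s_1g,s_2r)$ get zero control. Their solutions do not depend on $s_2$. So the second parts of their contributions to (14) cancel, and the first parts sum to $O(k^2)$.

The four copies with $R(g,r)=(s_1r,s_2g)$ get the control $s_2z$. Their solutions do not depend on $s_1$, so the second parts cancel again. By Lemma 8(ii), condition (14) now reads

$$-8\tau W\xi^2\,(z+E(z))=0,$$

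where $E$ is continuous and uniformly $o(1)$ on the unit ball. Brouwer's theorem provides a solution $z$.

By symmetry, this works for every heavy leaf of every copy. We obtain finitely many solutions that conserve current at all nodes. By Lemmas 7(i) and 8(i), each heavy leaf has $\xi+I_e\ge3/100$ in one of them and $\xi+I_e\le-3/100$ in another. In both, its own copy has zero control.

*Step 2: realization by pipes.* Consider two pipes of coefficient $\beta$ leading from $v$ and from $w$ to a new node, with flows $n_1+j$ and $n_2-j$. For $|j|\le\min(n_1,n_2)$, equation (1b) gives

$$\pi_v-\pi_w=\beta(n_1+n_2)(n_1-n_2+2j).$$

This realizes any increasing affine law exactly, on as large a range of $j$ as we wish. In particular, it realizes the linear elements.

For an element with law $\iota_{\xi'}$, take a pipe of coefficient $b_e/\alpha_e^2$ with flow $\alpha_e\xi'+j$. Put it in series with the affine law $b_e(j/\alpha_e-\phi(\xi'))$.

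Choose the ranges to cover the finitely many solutions of Step 1. Choose the supplies so that $j=0$ satisfies (1a). Each of these solutions then becomes a flow with potentials in a gas network with $2^{O(k)}=P^{O(1)}$ arcs. We take them as witnesses, assigning the extra term in (9) to the additional pipe of the leaf.

*Step 3: verification of (3).* Only the additional pipe of a heavy leaf can be inexact. Measure its flow in units of $\alpha_e$. When it is inexact, its flow $q=\xi+I_e$ lies in $(0,2\xi)$. Its relaxed value of $\phi$ is $q^2+t_e\zeta(I_e)$.

Since $\zeta(I_e)\le2q/\xi$ and $\xi\le1/(300P)$,

$$q^2\le q^2+t_e\zeta(I_e)\le4\xi q\le\frac{q}{2P}\cdot\frac3{100}.$$

Step 1 provides witnesses that are exact on this pipe with $q^+\ge3/100$ and $q^-\le-3/100$. So (3) holds. By Lemma 1, the interval of this pipe always contains $[-3\alpha_e/100,\,3\alpha_e/100]$. ■

## 6 Conclusions and further work

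For passive gas networks and any fixed number of equal pieces, the worst-case outcome of iterated bound tightening is what ASTS orientations deliver in a single round. By Theorems 2 and 4, the number of equal pieces needed for convergence on all networks with at most $m$ arcs lies between $m^c$ and $O(m^{1/3})$, for some $c>0$ and all large $m$.

Our value of $c$ is very small, and the right exponent remains open. We also do not know whether polynomially many pieces are necessary on planar networks.

The examples are far larger than real networks and do not conflict with the computational gains in [BH20]. They show that a general guarantee with few pieces needs a further ingredient. Candidates are breakpoints placed at a computed solution, inequalities coupling the losses of several arcs, and the contraction of two-terminal subnetworks, which would undo the replacements in Theorem 1.
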